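\documentclass[a4paper,conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vect}[1]{\bm{#1}}
\newcommand{\mat}[1]{\mathsf{#1}}
\newcommand{\set}[1]{\mathcal{#1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Formally Unimodular Lattices That Are Not Isodual,\\ and an Isospectral Triple in Dimension Four}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A lattice is \emph{formally unimodular} if it shares its theta series with its dual, and \emph{isodual} if it is isometric to its dual. The first class was proposed for the Gaussian wiretap channel as an enlargement of the second. We ask in which dimensions it is really larger, and prove that this happens exactly for $n\geq4$. The four-dimensional example yields three pairwise non-isometric lattices with one theta series. Such a triple was previously known only from dimension six on, and M{\aa}rdby, Rowlett, and Rydell conjectured that none exists in dimensions four and five. For every $n\geq5$, we also construct a family of formally unimodular lattices with $n^2/4-O(n)$ parameters, in which almost every member has a secrecy function that belongs to no isodual lattice of dimension $n$. No smooth family of formally unimodular lattices has more than $(n+1)^2/4$ parameters.
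\end{abstract}

\section{Introduction}

In Wyner's \emph{wiretap channel}~\cite{Wyner}, confidentiality is obtained from the noise seen by the eavesdropper. When this noise is Gaussian and lattice coset codes are used, the eavesdropper's chance of decoding correctly is bounded in terms of the \emph{theta series} of a lattice. This leads to the \emph{secrecy function} as a design criterion~\cite{BS,OSB}.

The secrecy function is invariant under $\tau\mapsto1/\tau$ for unimodular lattices~\cite{BS} and, more generally, for isodual lattices~\cite{OSB}. Bollauf, Lin, and Ytrehus~\cite{BLY} showed that a lattice of volume one has this symmetry precisely when its theta series equals that of its dual. They called such lattices \emph{formally unimodular} and studied their secrecy gain in~\cite{BLY,BLY2}. Their Remark~2 in~\cite{BLY} records the inclusion
\begin{equation}\label{eq:inclusion}
\{\text{isodual}\}\subseteq\{\text{formally unimodular}\}.
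\end{equation}
The smaller class is well understood. It was studied by Conway and Sloane~\cite{CS94}, and Bavard~\cite{Bavard} parametrized it by finitely many symmetric spaces in each dimension. To our knowledge, it has not been asked in which dimensions~\eqref{eq:inclusion} is strict, or whether the larger class contains any new secrecy functions.

These questions concern \emph{isospectral} lattices, i.e., lattices with equal theta series. Schiemann showed that non-isometric isospectral pairs first occur in dimension four~\cite{Sch90,Sch97}. Conway and Sloane~\cite{CS92} found a four-parameter family of isospectral pairs in that dimension, which Cervi\~no and Hein~\cite{CH} proved to be non-isometric when the parameters are distinct. An isospectral pair $\Lambda_1,\Lambda_2$ gives the formally unimodular lattice $\Lambda_1\oplus\Lambda_2^\star$. However, this lattice is isodual in dimensions below eight, and it always has the theta series of the isodual lattice $\Lambda_1\oplus\Lambda_1^\star$.

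This work first proves that~\eqref{eq:inclusion} is strict if and only if $n\geq4$ (Corollary~\ref{cor:main}). Our four-dimensional lattice and its dual are isospectral to a third lattice, which is isodual. We thus obtain an isospectral triple in the smallest possible dimension (Theorem~\ref{thm:triple}). Let $\flat_n$ be the largest number of pairwise non-isometric isospectral lattices of dimension $n$~\cite{NRR}. M{\aa}rdby, Rowlett, and Rydell~\cite{MRR} found a six-dimensional triple by computer and conjectured that $\flat_4=\flat_5=2$ and $\flat_6=3$. Our triple disproves the assertions about $\flat_4$ and $\flat_5$, and it can be checked by hand.

Furthermore, for every $n\geq5$ we construct formally unimodular lattices that are not even isospectral to an isodual lattice (Theorem~\ref{thm:family}). They form almost all of a family with $n^2/4-O(n)$ parameters, and the leading term is optimal (Theorem~\ref{thm:upper}). We do not decide whether this stronger separation already occurs for $n=4$. Both of our constructions start from the lattices of~\cite{CS92}.

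\section{Definitions and Preliminaries}

\subsection{Notation}

Vectors are rows and are written in bold, and matrices are written in sans serif. For a symmetric matrix $\mat A$, we put $\mat A[\vect v]=\vect v\mat A\vect v^\top$. The \emph{norm} of a vector is its squared length, and $\cong$ denotes isometry. A \emph{sign change} is a linear map that negates some of the coordinates. An integer vector is \emph{even} if all its coordinates are even, and \emph{odd} if all are odd.

\subsection{On Lattices and Theta Series}

All lattices have full rank. The dual of $\Lambda\subset\R^n$ is $\Lambda^\star$, and its theta series is
\[
\Theta_\Lambda(z)=\sum_{\vect v\in\Lambda}q^{\|\vect v\|^2},\qquad q=e^{i\pi z},\quad\operatorname{Im}z>0.
\]
Since $\tau^{n/2}\Theta_\Lambda(i\tau)\to1/\vol(\Lambda)$ as $\tau\to0^+$, isospectral lattices have the same dimension and volume.

\begin{definition}
A lattice $\Lambda$ is \emph{isodual} if $\Lambda\cong\Lambda^\star$, and \emph{formally unimodular} if $\Theta_\Lambda=\Theta_{\Lambda^\star}$. In both cases $\vol(\Lambda)=1$, and the \emph{secrecy function} is $\Xi_\Lambda(\tau)=\Theta_{\Z^n}(i\tau)/\Theta_\Lambda(i\tau)$ for $\tau>0$.
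\end{definition}

Thus, two formally unimodular lattices of the same dimension have the same secrecy function if and only if they are isospectral.

\begin{theorem}[Schiemann~\cite{Sch97}; see also~\cite{NRR}]\label{thm:schiemann}
Isospectral lattices in $\R^n$ are isometric when $n\leq3$.
\end{theorem}

We use the following linear description of isospectrality, in the spirit of Wolpert~\cite{Wolpert}. For a bijection $\phi$ of $\Z^n$, let $\set V_\phi$ be the space of pairs $(\mat G,\mat H)$ of real symmetric matrices such that
\begin{equation}\label{eq:V}
\mat G[\vect u]=\mat H[\phi(\vect u)]\quad\text{for all }\vect u\in\Z^n.
\end{equation}

\begin{remark}\label{rem:V}
Two lattices with Gram matrices $\mat G,\mat H$ are isospectral exactly when $(\mat G,\mat H)$ lies in some $\set V_\phi$. The equations~\eqref{eq:V} are linear with integer coefficients, so only countably many distinct spaces $\set V_\phi$ occur. On each of them $\mat H$ is a linear function of $\mat G$, because $\mat G=\mat 0$ forces $\mat H=\mat 0$.
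\end{remark}

\subsection{The Conway--Sloane Lattices}

Let $\set T$ be the set of $\vect x\in\Z^4$ with
\[
x_3\equiv x_1+x_2,\qquad x_4\equiv x_2-x_1\pmod3.
\]
Its reduction modulo $3$ is the tetracode. Up to sign, the nonzero codewords are
\begin{equation}\label{eq:tetra}
\begin{gathered}
(0,1,1,1),\quad(1,0,1,-1),\\
(1,-1,0,1),\quad(1,1,-1,0).
\end{gathered}
\end{equation}

\begin{definition}
The lattice $\set L_+$ consists of the even and the odd vectors of $\set T$ with coordinate sum $0$ modulo $4$. The lattice $\set L_-$ consists of the same even vectors, together with the odd vectors of $\set T$ with coordinate sum $2$ modulo $4$.
\end{definition}

Both lattices have index $9\cdot16=144$ in $\Z^4$. The rows of
\[
\mat P_\pm=\begin{pmatrix}\pm3&-1&-1&-1\\1&\pm3&1&-1\\1&-1&\pm3&1\\1&1&-1&\pm3\end{pmatrix}
\]
lie in $\set L_\pm$, and $\mat P_\pm\mat P_\pm^\top=12\,\mat I$. Hence they form a basis, and $\Gamma_\pm=\set L_\pm/\sqrt{12}$ equals its own dual. For a positive definite matrix $\mat A$, we define $\Lambda_\pm(\mat A)=\Gamma_\pm\mat A^{1/2}$. This is $\Gamma_\pm$ equipped with the norm $\mat A[\vect v]$, and
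\begin{equation}\label{eq:dual}
\Lambda_\pm(\mat A)^\star=\Lambda_\pm(\mat A^{-1}).
\end{equation}

\begin{lemma}[Conway and Sloane~\cite{CS92}]\label{lem:CS}
There is a bijection $\set L_+\to\set L_-$ that preserves $(|x_1|,\ldots,|x_4|)$. In particular, $\Lambda_+(\mat A)$ and $\Lambda_-(\mat A)$ are isospectral for diagonal $\mat A$.
\end{lemma}
\begin{IEEEproof}
Fix the even vectors. By~\eqref{eq:tetra}, an odd vector of $\set T$ has a coordinate divisible by $3$. Negating the first such coordinate preserves the residue modulo $3$ and changes the sum by $2$ modulo $4$. This involution exchanges $\set L_+$ and $\set L_-$.
\end{IEEEproof}

\section{A Non-Isodual Formally Unimodular Lattice of Dimension Four}

By~\eqref{eq:dual}, duality sends one Conway--Sloane pair to another. We choose the parameters so that, after scaling, the two pairs have exactly one member in common. Put
\begin{align*}
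\mat D&=\diag(2,20,92,230),\\
\mat D'&=920\,\mat D^{-1}=\diag(460,46,10,4).
\end{align*}
In this section, we label lattice vectors by the corresponding $\vect x\in\set L_\pm$. The inner products in $\Lambda_\pm(\mat D)$ and $\Lambda_\pm(\mat D')$ are then, respectively,
\begin{gather}
(x_1y_1+10x_2y_2+46x_3y_3+115x_4y_4)/6,\label{eq:ipD}\\
(230x_1y_1+23x_2y_2+5x_3y_3+2x_4y_4)/6.\label{eq:ipDp}
\end{gather}

\begin{lemma}\label{lem:coincidence}
$\Lambda_-(\mat D)\cong\Lambda_-(\mat D')$.
\end{lemma}
\begin{IEEEproof}
The rows of the matrices
\[
\begin{pmatrix}12&0&0&0\\3&1&1&1\\4&-2&2&0\\5&-3&-1&1\end{pmatrix},\qquad
\begin{pmatrix}0&2&2&-4\\0&2&-4&2\\0&2&2&8\\1&1&-1&-3\end{pmatrix}
\]
belong to $\set L_-$, and both determinants have absolute value $144$. So both matrices give bases of $\set L_-$. The Gram matrix of the first under~\eqref{eq:ipD} and that of the second under~\eqref{eq:ipDp} are both
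\[
\begin{pmatrix}24&6&8&10\\6&30&14&9\\8&14&40&-2\\10&9&-2&46\end{pmatrix},
\]
which proves the claim.
\end{IEEEproof}

\begin{lemma}\label{lem:short}
The terms of $\Theta_{\Lambda_-(\mat D')}$ up to $q^{46}$ are
\[
1+2q^{24}+2q^{30}+2q^{40}+4q^{42}+2q^{46}.
\]
\end{lemma}
\begin{IEEEproof}
We list the nonzero $\vect x\in\set L_-$ with
\[
230x_1^2+23x_2^2+5x_3^2+2x_4^2\leq276.
\]
Clearly $|x_1|\leq1$. If $|x_1|=1$, then $\vect x$ is odd and one of $x_2,x_3,x_4$ is divisible by $3$. The left side is therefore at least $230+23+5+18=276$, with equality only if $|x_2|=|x_3|=1$ and $|x_4|=3$. The congruences defining $\set L_-$ leave $\vect x=\pm(1,1,-1,-3)$, of norm $46$.

If $x_1=0$, then $\vect x=2(0,u,v,w)$, where $u\equiv v\equiv w\pmod3$, the sum $u+v+w$ is even, and $23u^2+5v^2+2w^2\leq69$. Up to sign, $u\in\{0,1\}$. For $u=0$ we obtain $(v,w)=\pm(3,3),\pm(3,-3)$, of norm $42$. For $u=1$ we obtain $(v,w)=(1,-2),(-2,1),(1,4)$, of norms $24$, $30$, and $40$.
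\end{IEEEproof}

\begin{theorem}\label{thm:triple}
The four-dimensional lattices $\Lambda_+(\mat D)$, $\Lambda_-(\mat D)$, and $\Lambda_+(\mat D')$ are isospectral and pairwise non-isometric.
\end{theorem}
\begin{IEEEproof}
Lemmas~\ref{lem:CS} and~\ref{lem:coincidence} give
\[
\Theta_{\Lambda_+(\mat D)}=\Theta_{\Lambda_-(\mat D)}=\Theta_{\Lambda_-(\mat D')}=\Theta_{\Lambda_+(\mat D')}.
\]
By Lemma~\ref{lem:short}, each of these lattices has exactly one pair $\pm\vect x$ of norm $30$ and exactly one pair $\pm\vect y$ of norm $46$. Hence $|\langle\vect x,\vect y\rangle|$ is an isometry invariant. Table~\ref{tab:triple} lists these vectors, and the invariant takes three different values.
\end{IEEEproof}

\begin{table}[t]
\centering
\caption{The vectors of norms $30$ and $46$ in the three lattices}
\label{tab:triple}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|}
\hline
Lattice & $\vect x$ (norm $30$) & $\vect y$ (norm $46$) & $|\langle\vect x,\vect y\rangle|$\\
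\hline\hline
$\Lambda_+(\mat D)$ & $(3,-1,-1,-1)$ & $(5,3,-1,1)$ & $14$\\\hline
$\Lambda_-(\mat D)$ & $(3,1,1,1)$ & $(5,-3,-1,1)$ & $9$\\\hline
$\Lambda_+(\mat D')$ & $(0,2,-4,2)$ & $(1,1,-1,3)$ & $13$\\\hline
\end{tabular}
\end{table}

\begin{corollary}\label{cor:four}
The lattice $\Lambda_+(\mat D/\sqrt{920})$, with Gram matrix
\[
\frac1{\sqrt{920}}\begin{pmatrix}24&6&8&2\\6&30&-10&7\\8&-10&40&6\\2&7&6&42\end{pmatrix},
\]
is formally unimodular and not isodual.
\end{corollary}
\begin{IEEEproof}
By~\eqref{eq:dual}, the dual is $\Lambda_+(\mat D'/\sqrt{920})$, so Theorem~\ref{thm:triple} applies. The Gram matrix refers to the basis $(12,0,0,0)$, $(3,-1,-1,-1)$, $(4,-2,2,0)$, $(1,3,1,-1)$ of $\set L_+$.
\end{IEEEproof}

\begin{corollary}
We have $\flat_n\geq3$ for every $n\geq4$. In particular, the conjecture $\flat_4=\flat_5=2$ of~\cite{MRR} fails in both dimensions.
\end{corollary}
\begin{IEEEproof}
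Add an orthogonal summand $\Z^{n-4}$ to each lattice of Theorem~\ref{thm:triple}. The sums are isospectral. They are pairwise non-isometric, since the original lattice is recovered as the orthogonal complement of the vectors of norm $1$.
\end{IEEEproof}

\begin{remark}
Lemma~\ref{lem:coincidence} comes from the identity $8+5+23=36$. For $a,b,c>0$, let $\mat D_0=2\diag(1,ab/4,ac/4,bc)$, $\mat D_0'=abc\,\mat D_0^{-1}$, and
\[
\mat R=\frac16\begin{pmatrix}0&1&1&-2\\-1&0&-a/2&-b\\-1&a/2&0&c\\2&b&-c&0\end{pmatrix}.
\]
Then $\mat R\mat D_0'\mat R^\top=\frac{a+b+c}{36}\mat D_0$. For $(a,b,c)=(8,5,23)$ we have $\mat D_0=\mat D$, and $\vect x\mapsto\vect x\mat R$ carries the first basis in the proof of Lemma~\ref{lem:coincidence} to the second.
\end{remark}

\section{New Secrecy Functions in Dimensions $n\geq5$}

The lattice of Corollary~\ref{cor:four} has the same secrecy function as $\Lambda_-(\mat D/\sqrt{920})$, which is isodual by Lemma~\ref{lem:coincidence}. To obtain new secrecy functions, we need to control all lattices with a given theta series. We begin with a converse to Lemma~\ref{lem:CS}.

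\begin{lemma}\label{lem:rigid}
Let $\set K\subset\Z^4$ be a lattice that admits a bijection onto $\set L_+$ preserving $(|x_1|,\ldots,|x_4|)$. Then a sign change maps $\set K$ onto $\set L_+$ or onto $\set L_-$. No sign change maps $\set L_+$ onto $\set L_-$.
\end{lemma}
\begin{IEEEproof}
The reduction of $\set K$ modulo $3$ is a linear code whose nonzero words have weight $3$. It is therefore self-orthogonal, and so has dimension at most $2$. It contains words with supports $\{2,3,4\}$ and $\{1,3,4\}$. After a sign change, the first word is $(0,1,1,1)$. By orthogonality, the second is a multiple of $(\pm1,0,1,-1)$. Negating the first coordinate if needed, we get $\set K\subset\set T$.

Every vector of $\set K$ is even or odd. The even ones have sum $0$ modulo $4$, because this property of an even vector does not depend on signs. Two odd vectors of $\set K$ differ by an even one, so their sums agree modulo $4$. Thus $\set K\subset\set L_+$ or $\set K\subset\set L_-$. Counting the vectors with given absolute values, with the help of Lemma~\ref{lem:CS}, shows that equality holds.

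Finally, a sign change from $\set L_+$ onto $\set L_-$ would preserve the tetracode. It would then send each word in~\eqref{eq:tetra} to itself or its negative, and so would be $\pm\mat I$. But $\pm\set L_+=\set L_+\neq\set L_-$.
\end{IEEEproof}

Now let $n\geq5$, and write $n=2+r+2m$ with $r\in\{1,2\}$ and $m\geq1$. We split $\R^n$ into four \emph{blocks} of sizes $1,1,r,2m$. From here on, $\Gamma_\pm$ denotes the $n$-dimensional lattice of all vectors
\begin{equation}\label{eq:Gamma}
\Bigl(\frac{x_1}{\sqrt{12}}\Bigm|\frac{x_2}{\sqrt{12}}\Bigm|\frac{x_3}{\sqrt{12}},\vect y'\Bigm|\frac{x_4}{\sqrt{12}},\vect y\Bigr)
\end{equation}
with $\vect x\in\set L_\pm$, $\vect y'\in\Z^{r-1}$, and $\vect y\in\Z^{2m-1}$. It again equals its dual, so~\eqref{eq:dual} holds for $\Lambda_\pm(\mat A)=\Gamma_\pm\mat A^{1/2}$. Let
\[
\mat E=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad\mat F=\begin{pmatrix}1&0\\0&-1\end{pmatrix}.
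\]
Put $\mat J_3=(1)$ if $r=1$ and $\mat J_3=\mat F$ if $r=2$. Put $\mat J_4=\diag(\mat F,\mat E,\ldots,\mat E)$, with $m-1$ copies of $\mat E$.

\begin{definition}
The space $\set Y_n$ consists of the block diagonal symmetric matrices $\mat Y=\diag(s,-s,\mat Y_3,\mat Y_4)$ with $s\in\R$ and $\mat J_j\mat Y_j\mat J_j=-\mat Y_j$ for $j=3,4$.
\end{definition}

The condition says that $\mat Y_j$ exchanges the $+1$ and $-1$ eigenspaces of $\mat J_j$. Their dimensions are $1,r-1$ for $j=3$ and $m,m$ for $j=4$. Hence
\[
\dim\set Y_n=m^2+r=n^2/4-O(n).
\]

\begin{proposition}\label{prop:fu}
For every $\mat Y\in\set Y_n$, the lattice $\Lambda_+(e^{\mat Y})$ is formally unimodular, and its dual is isometric to $\Lambda_-(e^{\mat Y})$.
\end{proposition}
\begin{IEEEproof}
The map $\vect x\mapsto(x_2,x_1,x_3,-x_4)$ preserves $\set T$. Modulo $4$, it preserves the sum of an even vector and changes that of an odd vector by $2$. So it maps $\set L_+$ onto $\set L_-$. The orthogonal involution $\mat S=\diag(\mat E,\mat J_3,-\mat J_4)$ therefore satisfies $\Gamma_+\mat S=\Gamma_-$. Since $\mat S\mat Y\mat S=-\mat Y$, we obtain
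\[
\Lambda_+(e^{\mat Y})^\star=\Gamma_+e^{-\mat Y/2}=\Gamma_+\mat Se^{\mat Y/2}\mat S=\Lambda_-(e^{\mat Y})\,\mat S.
\]
Next, extend the bijection of Lemma~\ref{lem:CS} to $\Gamma_+\to\Gamma_-$ by negating the whole $j$th block whenever $x_j$ is negated. This preserves every block diagonal quadratic form, so $\Lambda_+(e^{\mat Y})$ and $\Lambda_-(e^{\mat Y})$ are isospectral.
\end{IEEEproof}

We single out one point of $\set Y_n$. Fix a transcendental number $\beta>1$ and let
\[
\mat Y_0=(\ln\beta)\diag\bigl(1,-1,\mat C,3\mat E,4\mat F,\ldots,(m+2)\mat F\bigr).
\]
Here $\mat C=(0)$ if $r=1$, $\mat C=2\mat E$ if $r=2$, and there are $m-1$ multiples of $\mat F$. The eigenvalues $t_1,\ldots,t_n$ of $\mat A_0=e^{\mat Y_0}$ are distinct integer powers of $\beta$. Consequently, they are linearly independent over $\Q(\sqrt3)$.

We call the one or two coordinate planes on which $\mat Y_0$ is a multiple of $\mat E$ the \emph{coupled planes}. We have
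\[
\mat A_0[\vect v]=\sum_{k=1}^nt_kw_k(\vect v)^2,
\]
where the $w_k$ are the standard coordinates, except that the coordinates $(u,u')$ of a coupled plane are replaced by $(u\pm u')/\sqrt2$. Note that $w_k(\vect v)^2\in\Q(\sqrt3)$ for all $\vect v\in\Gamma_\pm$.

\begin{proposition}\label{prop:two}
Every lattice isospectral to $\Lambda_+(\mat A_0)$ is isometric to $\Lambda_+(\mat A_0)$ or to $\Lambda_-(\mat A_0)$, and these two lattices are not isometric.
\end{proposition}
\begin{IEEEproof}
Let $\Lambda$ be isospectral to $\Lambda_+(\mat A_0)$, with Gram matrix $\mat H$.

\emph{Step 1: Recovering the coordinates.} The values of $\mat H$ on $\Z^n$, and hence its entries, lie in the $\Q(\sqrt3)$-span of the $t_k$. Write $\mat H=\sum_kt_k\mat H_k$ with $\mat H_k$ symmetric over $\Q(\sqrt3)$. By linear independence, a norm-preserving bijection $\psi\colon\Z^n\to\Gamma_+$ satisfies
\begin{equation}\label{eq:joint}
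\mat H_k[\vect u]=w_k(\psi(\vect u))^2\quad\text{for all }k\text{ and }\vect u.
\end{equation}
In particular, each $\mat H_k$ is positive semidefinite. For any $s_1,\ldots,s_n>0$, the form $\sum_ks_k\mat H_k$ on $\Z^n$ is thus positive definite. By~\eqref{eq:joint}, it is isospectral to the form $\sum_ks_kw_k^2$ on $\Gamma_+$. Comparing volumes gives
\[
\det\Bigl(\sum_ks_k\mat H_k\Bigr)=s_1\cdots s_n.
\]
Hence $\det(\sum_j\mat H_j+s\mat H_k)=1+s$. Since $\sum_j\mat H_j$ is positive definite, the degree of the left side in $s$ is the rank of $\mat H_k$. Therefore $\mat H_k[\vect u]=\ell_k(\vect u)^2$ for a real linear form $\ell_k$.

Map $\vect u\in\Z^n$ to the vector $\vect v$ with $w_k(\vect v)=\ell_k(\vect u)$ for all $k$. The image is a lattice $\Gamma$ with $\Lambda\cong\Gamma\mat A_0^{1/2}$. By~\eqref{eq:joint}, there is a bijection $\Gamma_+\to\Gamma$ that preserves every $|w_k|$. These properties persist if we replace any $\ell_k$ by $-\ell_k$.

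\emph{Step 2: Reduction to dimension four.} On a coupled plane, changing signs of the $w_k$ sends $(u,u')$ to $\pm(u,u')$ or $\pm(u',u)$. The projection of $\Gamma$ to this plane is therefore contained in the union of
\[
\set U_1=\tfrac1{\sqrt{12}}\Z\times\Z\quad\text{and}\quad\set U_2=\Z\times\tfrac1{\sqrt{12}}\Z.
\]
A group contained in a union of two subgroups lies in one of them. After negating one $\ell_k$ if needed, the projection lies in $\set U_1$. We arrange this for each coupled plane.

As $\set U_1\cap\set U_2=\{\vect0\}$, the bijection $\Gamma_+\to\Gamma$ now changes each vector only by a sign on each coupled plane and by a sign on each remaining coordinate. It follows that every vector of $\Gamma$ has the form~\eqref{eq:Gamma} with $\vect x,\vect y',\vect y$ integral, and that $\Gamma$ contains the unit vectors of the coordinates $\vect y',\vect y$. So $\Gamma$ is given by~\eqref{eq:Gamma} with $\vect x$ ranging over some lattice $\set K\subset\Z^4$.

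Restricting the bijection to $\vect y'=\vect0$, $\vect y=\vect0$ shows that Lemma~\ref{lem:rigid} applies to $\set K$. Apply the resulting sign change to whole blocks. This preserves $\mat A_0$ and maps $\Gamma$ onto $\Gamma_+$ or $\Gamma_-$, which proves the first claim.

\emph{Step 3: Non-isometry.} Suppose that a linear map $g$ preserves $\mat A_0$ and maps $\Gamma_+$ onto $\Gamma_-$. Linear independence gives $w_k(g(\vect v))^2=w_k(\vect v)^2$ on $\Gamma_+$, so $w_k\circ g=\pm w_k$ as linear forms. On a coupled plane, both lattices project onto $\set U_1$, so $g$ acts there as $\pm\mat I$. Then $g$ induces a sign change from $\set L_+$ onto $\set L_-$, contrary to Lemma~\ref{lem:rigid}.
\end{IEEEproof}

\begin{theorem}\label{thm:family}
Let $n\geq5$. For $\mat Y=\mat Y_0$, and for all $\mat Y\in\set Y_n$ outside a set of Lebesgue measure zero, the formally unimodular lattice $\Lambda_+(e^{\mat Y})$ is not isospectral to any isodual lattice. Its secrecy function thus differs from that of every isodual lattice of dimension $n$.
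\end{theorem}
\begin{IEEEproof}
By Propositions~\ref{prop:fu} and~\ref{prop:two}, exactly two isometry classes have the theta series of $\Lambda_+(\mat A_0)$, and duality exchanges them. This settles the case $\mat Y=\mat Y_0$.

Let $\mat B$ be a generator matrix of $\Gamma_+$, so that $\mat G(\mat Y)=\mat Be^{\mat Y}\mat B^\top$ is a Gram matrix of $\Lambda_+(e^{\mat Y})$. Given a space $\set V_\phi$ and a matrix $\mat N\in\mathrm{GL}_n(\Z)$, consider the set of $\mat Y\in\set Y_n$ for which some $\mat H$ satisfies
\[
(\mat G(\mat Y),\mat H)\in\set V_\phi,\qquad\mat H\mat N\mat H\mat N^\top=\mat I.
\]
Such an $\mat H$ is positive semidefinite by~\eqref{eq:V}, and it is invertible. It is thus the Gram matrix of an isodual lattice isospectral to $\Lambda_+(e^{\mat Y})$. Conversely, every such lattice arises in this way.

By Remark~\ref{rem:V}, there are countably many of these sets, and each is the common zero set of finitely many real analytic functions of $\mat Y$. None of them contains $\mat Y_0$, so each has measure zero.
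\end{IEEEproof}

\begin{example}
For $n=5$, the lattice $\Lambda_+(\mat A_0)$ is $\set L_+\times\Z$ with the norm
\begin{multline*}
\frac{\beta x_1^2+\beta^{-1}x_2^2+x_3^2}{12}\\
+\frac{\beta^3}2\Bigl(\frac{x_4}{\sqrt{12}}+y\Bigr)^2+\frac{\beta^{-3}}2\Bigl(\frac{x_4}{\sqrt{12}}-y\Bigr)^2.
\end{multline*}
One may take $\beta=\pi$.
\end{example}

We can now say when~\eqref{eq:inclusion} is strict.

\begin{corollary}\label{cor:main}
A formally unimodular lattice of dimension $n$ that is not isodual exists if and only if $n\geq4$.
\end{corollary}
\begin{IEEEproof}
Use Theorem~\ref{thm:schiemann} for $n\leq3$, Corollary~\ref{cor:four} for $n=4$, and Theorem~\ref{thm:family} for $n\geq5$.
\end{IEEEproof}

\section{Size of Formally Unimodular Families}

The Gram matrices $\mat G(\mat Y)$, $\mat Y\in\set Y_n$, form a manifold of dimension $n^2/4-O(n)$, and each isometry class occurs in it at most countably often. This section shows that the leading term cannot be improved.

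A linear space of real symmetric matrices is called \emph{austere} if $\mat X$ and $-\mat X$ have the same eigenvalues, with multiplicities, for every $\mat X$ in it. Such spaces were studied by Bryant~\cite{Bryant}. Ge and Zhou~\cite{GZ} bounded their dimension under additional assumptions. We need a bound for all austere spaces.

\begin{lemma}\label{lem:austere}
An austere space of $n\times n$ matrices has dimension at most $\lfloor(n+1)^2/4\rfloor$.
\end{lemma}
\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

\begin{theorem}\label{thm:upper}
Let $\set M$ be a smooth submanifold of the positive definite $n\times n$ matrices, consisting of Gram matrices of formally unimodular lattices. Then $\dim\set M\leq\lfloor(n+1)^2/4\rfloor$. For even $n$, a family of isodual lattices attains this bound.
\end{theorem}
\begin{IEEEproof}
By Remark~\ref{rem:V} and Baire's theorem, there is one space $\set V_\phi$ that contains $(\mat G,\mat G^{-1})$ for all $\mat G$ in a nonempty open subset of $\set M$. Fix $\mat G$ in this subset, and let $\mat Z$ be tangent to $\set M$ at $\mat G$. Differentiation shows that $(\mat Z,-\mat G^{-1}\mat Z\mat G^{-1})\in\set V_\phi$. For small $t$, the matrices
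\[
\mat G+t\mat Z\quad\text{and}\quad\mat G^{-1}-t\mat G^{-1}\mat Z\mat G^{-1}
\]
are therefore Gram matrices of isospectral lattices, and their determinants agree. Since $\det\mat G=1$, the matrix $\mat X=\mat G^{-1/2}\mat Z\mat G^{-1/2}$ satisfies $\det(\mat I+t\mat X)=\det(\mat I-t\mat X)$. These matrices $\mat X$ thus form an austere space of dimension $\dim\set M$, and Lemma~\ref{lem:austere} gives the bound.

For $n=2k$, the symplectic lattices~\cite{BuserSarnak} attain it. Their Gram matrices are the positive definite elements of $\mathrm{Sp}_{2k}(\R)$, which form a manifold of dimension $k(k+1)$. They satisfy $\mat G^{-1}=\mat N\mat G\mat N^\top$ with $\mat N$ the standard symplectic matrix, so the lattices are isodual.
\end{IEEEproof}

\section{Conclusion and Future Work}

Formally unimodular lattices form a strictly larger class than isodual lattices exactly in dimensions $n\geq4$. For $n\geq5$ they also provide new secrecy functions, in families of asymptotically maximal dimension. The four-dimensional example shows in addition that isospectral triples appear as soon as isospectral pairs do.

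Two questions remain open. The first is whether every four-dimensional formally unimodular lattice is isospectral to an isodual one. The second is whether, in some dimension, the best formally unimodular secrecy gain exceeds the best isodual one. Our lattices were built to separate the two classes, and we make no claim about their secrecy gain.

\appendix[Proof of Lemma~\ref{lem:austere}]

Let $\set X$ be austere, and choose $\mat X\in\set X$ with the largest number of distinct eigenvalues. We may assume that $\mat X$ is diagonal. Let $n_\lambda=n_{-\lambda}$ be the multiplicity of its eigenvalue $\lambda$, and split each symmetric matrix $\mat Y$ into the corresponding blocks $\mat Y_{\lambda\mu}$.

By first-order perturbation theory, the eigenvalues of $\mat X+t\mat Y$ near $\lambda$ are $\lambda+t\nu+o(t)$, where $\nu$ runs over the eigenvalues of $\mat Y_{\lambda\lambda}$. The choice of $\mat X$ thus forces every $\mat Y_{\lambda\lambda}$ to be scalar when $\mat Y\in\set X$. So $\set X$ lies in the space $\set W$ of symmetric matrices with scalar diagonal blocks, and
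\[
\dim\set W=\binom{n+1}2-\sum_\lambda\biggl(\binom{n_\lambda+1}2-1\biggr).
\]

For $\mat Y\in\set X$ we have $\tr\bigl((\mat X+t\mat Y)^3\bigr)=0$ for all $t$. The coefficient of $t^2$ shows that the quadratic form
\[
Q(\mat Y)=\tr(\mat X\mat Y^2)=\frac12\sum_{\lambda,\mu}(\lambda+\mu)\tr\bigl(\mat Y_{\lambda\mu}\mat Y_{\lambda\mu}^\top\bigr)
\]
vanishes on $\set X$. On $\set W$, the positive and negative indices of $Q$ are equal, as one sees by pairing $(\lambda,\mu)$ with $(-\lambda,-\mu)$. The radical has dimension $\rho=\sum_{\lambda>0}n_\lambda^2+\delta$, where $\delta=1$ if $0$ is an eigenvalue of $\mat X$ and $\delta=0$ otherwise.

Since $\set X$ meets a maximal positive definite subspace of $\set W$ only in $\mat 0$, we obtain
\begin{align*}
2\dim\set X&\leq\dim\set W+\rho\\
&=\binom{n+1}2+\sum_{\lambda>0}(2-n_\lambda)\\
&\quad+\delta\biggl(2-\binom{n_0+1}2\biggr).
\end{align*}
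Each distinct nonnegative eigenvalue contributes at most $1$ to the last two terms, and there are at most $(n+1)/2$ such eigenvalues. Hence $2\dim\set X\leq(n+1)^2/2$, as required.

\end{document}
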